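\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Feedback controls with given state and control marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, in every dimension, a relaxed control of the drift of a diffusion can be replaced by a nonrandomized feedback under which both the state and the control keep their marginal distributions exactly.
The only change is that a nonnegative definite matrix of arbitrarily small uniform norm is added to the diffusion matrix.
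We assume that the state marginals have lower semicontinuous densities, but not that the diffusion is nondegenerate.
This is a multidimensional version of a one-dimensional theorem of T. Mikami, whose proof by the monotone rearrangement has no counterpart in the plane.
It gives feedback minimizers for stochastic optimal transportation problems with a nonconvex cost.
For bounded controls and a regular nondegenerate diffusion matrix, the new state process is strong Markov.
The main tool is a Lusin-type theorem: a function whose Hessian is at least $(1-h)I$ on a convex body coincides with a convex function outside a set of measure at most $C_d\int h\,dx$.
Lastly, we give four examples that show the limits of the result.
\end{abstract}

\section{Introduction}\label{intro}

A control that depends only on the present time and the present state is called a feedback control.

Consider an $\R^d$-valued It\^o process
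\begin{equation}\label{ito}
dX(t)=u(t)dt+\sigma(t)dW(t),\quad 0\le t\le 1,
\end{equation}
where $W$ is a Brownian motion and $u,\sigma$ are progressively measurable.
The mimicking theorem (see \cite{Gy,BS}, and also \cite{LSZ}) replaces $u(t)$ by the feedback $E[u(t)|X(t)]$ without changing the law $P^{X(t)}$ of $X(t)$.
It does change the law of the control.
By Jensen's inequality, this is harmless if the cost is convex in $u$.
Otherwise the cost can increase, and the feedback can leave the set of admissible control values.
In this paper we look for a feedback that keeps both $P^{X(t)}$ and $P^{u(t)}$.

We fix the notation.
$\mathbb{S}_+$ is the set of symmetric nonnegative definite $d\times d$ matrices, $\la A,B\ra:=\sum_{i,j}A_{ij}B_{ij}$, $B_r$ is the closed ball of radius $r$ centered at $0$, and $|E|$ is the Lebesgue measure of a set $E$.
The marginals of a measure $\pi(dxdu)$ on $\R^d\times\R^d$ are $\pi_1(dx)$ and $\pi_2(du)$, and $T_\#\mu$ is the image of $\mu$ under $T$.
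A flow is a weakly continuous family ${\bf P}=\{P_t\}_{0\le t\le1}$ of Borel probability measures on $\R^d$.

\begin{definition}[Relaxed controls]
Let ${\bf P}$ be a flow, let $a:[0,1]\times\R^d\to\mathbb{S}_+$ be Borel, and let $\nu=\{\nu_t\}_{0\le t\le 1}$ be a Borel family of probability measures on $\R^d\times\R^d$ with $\nu_{t,1}=P_t$.
We write $(a,\nu)\in{\cal R}({\bf P})$ if
\begin{equation}\label{int}
\int_0^1dt\int\left(\frac{|a(t,x)|}{1+|x|^2}+|u|\right)\nu_t(dxdu)<\infty
\end{equation}
and if, for all $f\in C_0^\infty(\R^d)$ and $t\in[0,1]$,
\begin{equation}\label{FP}
\int f\,d(P_t-P_0)=\int_0^tds\int\left(\frac12\la a(s,x),D^2f(x)\ra+\la u,Df(x)\ra\right)\nu_s(dxdu).
\end{equation}
We call $(a,\nu)$ a feedback control if $\nu_t=P_t(dx)\delta_{b(t,x)}(du)$ for a Borel map $b$.
\end{definition}

Under the integrability that corresponds to (\ref{int}), the process (\ref{ito}) gives a relaxed control with $\nu_t=P^{(X(t),u(t))}$ and $a(t,x)=E[\sigma(t)\sigma(t)^*|X(t)=x]$.
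Feedback controls are realized by processes, by the superposition principle of D. Trevisan \cite{Tr} in the form due to V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov.

\begin{theorem}[see \cite{BRS}, Theorem 1.1]\label{sp}
If $(a,\{P_t(dx)\delta_{b(t,x)}(du)\}_t)\in{\cal R}({\bf P})$, then $dY(t)=b(t,Y(t))dt+a(t,Y(t))^{1/2}dW(t)$ has a weak solution such that $P^{Y(t)}=P_t$ for all $t\in[0,1]$.
\end{theorem}

\begin{definition}[State-control marginal problem]\label{prob}
For $(a,\nu)\in{\cal R}({\bf P})$, find Borel maps $b:[0,1]\times\R^d\to\R^d$, $c:[0,1]\times\R^d\to\mathbb{S}_+$ and a process $Y$ such that
\begin{eqnarray}
dY(t)&=&b(t,Y(t))dt+(a+c)(t,Y(t))^{1/2}dW(t),\label{p1}\\
P^{Y(t)}&=&P_t,\quad 0\le t\le 1,\label{p2}\\
P^{b(t,Y(t))}&=&\nu_{t,2},\quad dt\hbox{-a.e.}\label{p3}
\end{eqnarray}
\end{definition}

One cannot require $c=0$ (see Example 1 in section \ref{sec:ex}).
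The idea of enlarging the diffusion coefficient in order to keep the law of the control is due to T. Mikami, who treated the case $d=1$, $\inf a>0$ (see Theorem 5 in \cite{M21}, and also \cite{M99}).
We recall his construction when $P_t$ has a positive density $p_t$.
The map $b(t,\cdot)$ is the nonincreasing one that sends $P_t$ to $\nu_{t,2}$, and
\begin{equation*}
c(t,x)=\frac{2}{p_t(x)}\int_{(-\infty,x]\times\R}(b(t,y)-u)\nu_t(dydu).
\end{equation*}
This is nonnegative because the nonincreasing coupling minimizes $\int uf'(x)d\pi$ for all convex $f$ simultaneously.

To our knowledge, the case $d\ge2$ has not been considered.
The usual substitutes do not solve it.
Relaxed Markov controls keep the marginals but remain randomized (see, e.g. \cite{ABG}), and the chattering lemma gives only an approximation (see \cite{ENJ}).

There are two difficulties.
First, no coupling is optimal for all costs $\la u,Df(x)\ra$ with $f$ convex.
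In fact, $b$ cannot be chosen as a function of $P_t$ and $\nu_{t,2}$ alone, so that Brenier's map does not help (see Example 2).
Second, $c$ is no longer given by a formula.
Duality with convex functions or monotone maps produces matrix-valued measures (see \cite{CW}), whereas a diffusion matrix has to be a function.

In section \ref{sec:main}, we solve the state-control marginal problem for every $d$, with $c\le\ep I$ for any given $\ep>0$, when the marginals $P_t$ have lower semicontinuous densities.
We apply the result to stochastic optimal transportation problems (SOTPs for short) with a nonconvex cost, and we reduce its proof to a statement on couplings at a fixed time.

In section \ref{sec:lusin}, we prove a Lusin-type theorem for almost convex functions.
It is this theorem that lets us obtain a bounded $c$.

In section \ref{sec:static}, we prove the statement on couplings.

In section \ref{sec:ex}, we give the examples.

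\section{The state-control marginal problem and SOTPs with a nonconvex cost}\label{sec:main}

In this section, we state the main result and its applications.
We use one of the following assumptions on a flow ${\bf P}$.
The first implies the second.

\medskip
\noindent
(A.1). For a.e. $t$, $P_t$ has a lower semicontinuous density.

\noindent
(A.1)'. For a.e. $t$, $P_t$ is equivalent to the Lebesgue measure on some open set $O_t\subset\R^d$.

\begin{theorem}\label{main}
Let $d\ge1$, $(a,\nu)\in{\cal R}({\bf P})$, and $\ep>0$.

\noindent
(i) If (A.1) holds, then (\ref{p1})-(\ref{p3}) has a solution such that
\begin{equation*}
0\le c(t,x)\le\ep I,\quad (t,x)\in[0,1]\times\R^d.
\end{equation*}
(ii) If (A.1)' holds, then (\ref{p1})-(\ref{p3}) has a solution such that
\begin{equation*}
\int\tr c(t,x)P_t(dx)\le\ep,\quad dt\hbox{-a.e.}
\end{equation*}
\end{theorem}

\begin{remark}
In \cite{M21}, $a$ is assumed to be uniformly nondegenerate and no condition is imposed on ${\bf P}$.
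For $d=2$, uniform nondegeneracy cannot replace (A.1)' in Theorem \ref{main} (see Example 4).
\end{remark}

(A.1) is automatic when the coefficients are regular.

\medskip
\noindent
(A.2). $a$ is Lipschitz continuous on $[0,1]\times\R^d$, and $\lambda^{-1}I\le a\le\lambda I$ for a constant $\lambda\ge1$.

\begin{remark}\label{reg}
Suppose that (A.2) holds and that $\int_0^1dt\int|u|^qd\nu_t<\infty$ for some $q>d+2$.
Then ${\bf P}$ solves a Fokker-Planck equation whose drift, the conditional mean of $u$, is in $L^q(dtP_t(dx))$.
Such a solution has a locally H\"older continuous density on $(0,1)\times\R^d$ (see \cite{BKRS}, section 6.4).
Hence (A.1) holds.
\end{remark}

Theorem \ref{main} gives an equation in feedback form, whose solution need not be unique.
For bounded controls, the uniform smallness of $c$ also gives uniqueness and the Markov property.

\begin{corollary}\label{co1}
Let $(a,\nu)\in{\cal R}({\bf P})$.
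Suppose that (A.2) holds and that $\nu_{t,2}(U)=1$, $dt$-a.e., for a compact set $U\subset\R^d$.
Then for any $\ep>0$, (\ref{p1})-(\ref{p3}) has a solution such that $b$ is $U$-valued, $c\le\ep I$, the martingale problem for (\ref{p1}) is well posed, and $Y$ is a strong Markov process.
\end{corollary}

We turn to the SOTPs.
For Borel functions $L_1,L_2:[0,1]\times\R^d\to[0,\infty]$, set
\begin{equation}\label{J}
J(\nu):=\int_0^1dt\int(L_1(t,x)+L_2(t,u))\nu_t(dxdu).
\end{equation}
The next result is a multidimensional version of Corollary 3 in \cite{M21}.
The set ${\cal F}$ in it can prescribe, for instance, the two endpoint marginals or all the marginals.

\begin{corollary}\label{co2}
Let ${\cal F}$ be any set of flows that satisfy (A.1)', and let $a_0:[0,1]\times\R^d\to\mathbb{S}_+$ be Borel.
Every value that $J$ takes on
\begin{equation}\label{class}
\{(a,\nu)\in{\cal R}({\bf P})\,|\,{\bf P}\in{\cal F},\ a\ge a_0\}
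\end{equation}
is taken at a feedback control in this set.
In particular, the infimum is the same over feedback controls, and there is a feedback minimizer whenever there is a relaxed one.
\end{corollary}

For a fixed $a$, let $\tilde{\rm v}(P_0,P_1)$ be the infimum of $J(\nu)$ over all relaxed controls $(a,\nu)$ whose flows have the endpoints $P_0,P_1$.
An arbitrarily small additional noise lets a feedback control realize this value exactly.

\begin{corollary}\label{co3}
Suppose that (A.2) holds, that $L_1,L_2$ are lower semicontinuous, and that $L_2(t,u)\ge C^{-1}|u|^q-C$ for some $C>0$ and $q>d+2$.
If $\tilde{\rm v}(P_0,P_1)$ is finite, then for any $\ep>0$ there exist $b$, $0\le c\le\ep I$, and a solution $Y$ of (\ref{p1}) such that $P^{Y(0)}=P_0$, $P^{Y(1)}=P_1$, and
\begin{equation*}
E\left[\int_0^1\{L_1(t,Y(t))+L_2(t,b(t,Y(t)))\}dt\right]=\tilde{\rm v}(P_0,P_1).
\end{equation*}
\end{corollary}

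These results rest on the following proposition, whose proof occupies sections \ref{sec:lusin} and \ref{sec:static}.

\begin{proposition}\label{static}
Let $\pi$ be a probability measure on $\R^d\times\R^d$ with $\pi_1\ll dx$ and $\int|u|d\pi<\infty$.
Let $\omega:\R^d\to[0,\infty]$ be lower semicontinuous, Lebesgue integrable, and positive $\pi_1$-a.e.
Then there exist Borel maps $T:\R^d\to\R^d$ and $A:\R^d\to\mathbb{S}_+$ such that $T_\#\pi_1=\pi_2$, $A\le\omega I$, and for all $f\in C_0^\infty(\R^d)$,
\begin{equation}\label{st}
\int\la u,Df(x)\ra\pi(dxdu)=\int\la T,Df\ra d\pi_1+\int\la A,D^2f\ra dx.
\end{equation}
\end{proposition}

We now derive Theorem \ref{main} and its corollaries from Proposition \ref{static}.

\medskip
(Proof of Theorem \ref{main}).
Fix $t$ at which the assumption holds and $\int|u|d\nu_t<\infty$.
Let $p_t$ be the density of $P_t$, taken lower semicontinuous in case (i).
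Apply Proposition \ref{static} to $\nu_t$, with $\omega=\ep p_t/2$ in case (i) and $\omega=\ep\gamma1_{O_t}/(2d)$ in case (ii).
Here $\gamma$ is the standard Gaussian density.
In both cases $A=0$ a.e. on $\{p_t=0\}$.
Set $b:=T$, and set $c:=2A/p_t$ on $\{0<p_t<\infty\}$ and $c:=0$ elsewhere.
Then $c$ satisfies the required bound at time $t$, and
\begin{equation}\label{key}
b_\#P_t=\nu_{t,2},\qquad
\int\la u,Df\ra d\nu_t=\int\left(\la b,Df\ra+\frac12\la c,D^2f\ra\right)dP_t
\end{equation}
for all $f\in C_0^\infty(\R^d)$.

We choose $(b,c)$ measurably in $t$.
Let $\mathbb{S}:=\{c\in\mathbb{S}_+|c\le\ep I\}$ in case (i) and $\mathbb{S}:=\mathbb{S}_+$ in case (ii).
Let ${\cal X}$ be the Polish space of the a.e. classes of Borel maps $\R^d\to\R^d\times\mathbb{S}$, with the metric $\int\min(1,|\xi-\xi'|)\gamma dx$.
There is a Borel map $(\xi,x)\mapsto(b_\xi(x),c_\xi(x))$ on ${\cal X}\times\R^d$ such that $(b_\xi,c_\xi)$ represents $\xi$.
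Indeed, from a fixed dense sequence of Borel maps take the first one within $2^{-n}$ of $\xi$.
Then take the pointwise limit in $n$ where it exists, and $0$ elsewhere.

The set of all $(t,\xi)$ such that $(b_\xi,c_\xi)$ satisfies (\ref{key}) and the bound on $c$ is Borel, since countably many test functions suffice.
Its section at a.e. $t$ is not empty, since $P_t\ll dx$.
The Jankov-von Neumann theorem (see \cite{Ke}, Theorem 18.1) gives a Lebesgue measurable selection, which agrees a.e. with a Borel map $t\mapsto\xi(t)$.
Set $(b,c)(t,x):=(b_{\xi(t)}(x),c_{\xi(t)}(x))$.
By (\ref{key}),
\begin{equation}\label{fb}
(a+c,\{P_t(dx)\delta_{b(t,x)}(du)\}_t)\in{\cal R}({\bf P}),
\end{equation}
and Theorem \ref{sp} gives $Y$.
$\Box$

\medskip
(Proof of Corollary \ref{co1}).
We use the following result of D. W. Stroock and S. R. S. Varadhan (see \cite{SV}, sections 6.2, 6.4, 6.6, and 7.1).
There is $\ep_0=\ep_0(d,\lambda)>0$ with the following property.
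Suppose that a Borel diffusion matrix lies between $\lambda^{-1}I$ and $(\lambda+1)I$, and that every $(t,x)$ has a neighborhood on which its oscillation in the operator norm is at most $\ep_0$.
Then the martingale problem with any bounded Borel drift is well posed, and its solutions are strong Markov.

We may assume that $\ep\le\min(1,\ep_0/2)$.
By Remark \ref{reg}, Theorem \ref{main}, (i) applies.
By (\ref{p3}), $b$ becomes $U$-valued after a change on a $dtP_t(dx)$-null set, which does not affect (\ref{p1}).
Since $a$ is continuous, the result above applies to $a+c$ and $b$.
$\Box$

\medskip
(Proof of Corollary \ref{co2}).
For $(a,\nu)$ in (\ref{class}), the feedback control (\ref{fb}) is in (\ref{class}).
It has the same state and control marginals, and $J$ depends only on these.
$\Box$

\medskip
(Proof of Corollary \ref{co3}).
By Lemma 1 in \cite{M21}, applied to the convex cost $|u|^q$, the measures $dt\nu_t$ of the relaxed controls $(a,\nu)$ with initial law $P_0$ and $\int_0^1dt\int|u|^qd\nu_t\le s$ form a weakly compact set for each $s$.
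On this set $|u|$ is uniformly integrable, so that the terminal constraint is closed by (\ref{FP}) with $t=1$.
Since $J$ is lower semicontinuous, $\tilde{\rm v}(P_0,P_1)$ has a minimizer.
Apply Remark \ref{reg} and Theorem \ref{main}, (i) to it.
$\Box$

\section{A Lusin-type theorem for almost convex functions}\label{sec:lusin}

In this section, $K\subset\R^d$ is a compact convex set with a nonempty interior $\Omega$.
Here and in section \ref{sec:static}, $C$ denotes positive constants that depend only on $d$.

\begin{theorem}\label{lusin}
Let $F\in C^2(\R^d)$ and $h\in C(K;[0,\infty))$ satisfy $D^2F\ge(1-h)I$ on $K$.
Then there exists a convex function $\varphi:\Omega\to\R$ such that
\begin{equation}
|\{x\in\Omega\,|\,F(x)\ne\varphi(x)\}|\le C\int_Kh\,dx.
\end{equation}
\end{theorem}

\begin{remark}
No upper bound on $D^2F$ enters the estimate, and none is available in our application.
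Truncation by the maximal function of $|D^2F|$ is therefore of no use.
The Lusin-type theorems in \cite{AH} go in a different direction: they approximate a convex function by a more regular one.
\end{remark}

We will take for $\varphi$ a best approximation of $F$ in an asymmetric $L^1$ norm, and we will argue separately on each face of $\varphi$.
The localization of the optimality condition to the faces is the sweeping argument of J.-C. Rochet and P. Chon\'e (see \cite{RC}, and also \cite{MRZ}).

We need two lemmas.
For a convex function $\varphi:\Omega\to\R$, set
\begin{equation*}
\varphi^*(p):=\sup_{x\in\Omega}\{\la p,x\ra-\varphi(x)\},\qquad K_p:=\partial\varphi^*(p),\quad p\in\R^d.
\end{equation*}
The function $\varphi^*$ is finite, and $K_p$ is a nonempty compact convex subset of $K$.
A point $x\in\Omega$ is in $K_p$ if and only if $p\in\partial\varphi(x)$.
We disintegrate the Lebesgue measure by the a.e. defined map $D\varphi$:
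\begin{equation}\label{dis}
1_\Omega dx=\int m_p(dx)\rho(dp),\qquad\rho:=(D\varphi)_\#(1_\Omega dx).
\end{equation}
Here $m_p$ is a probability measure concentrated on $\{D\varphi=p\}\subset K_p$.
We say that a probability measure $m$ on a compact convex set $\Gamma$ has the contraction property if
\begin{equation}\label{mcp}
(S_{y,t})_\#m\le t^{-d}m,\qquad S_{y,t}(x):=tx+(1-t)y,
\end{equation}
for all $y\in\Gamma$ and $t\in(0,1]$.

Estimates of the following kind, and their proof by approximation with finitely many cones, go back to L. Caravenna and S. Daneri \cite{CD}.
We include a proof of the form that we use.

\begin{lemma}\label{lm1}
For $\rho$-a.e. $p$, $m_p$ has the contraction property on $K_p$.
\end{lemma}

\begin{lemma}\label{lm2}
There exist $\Lambda,\delta_0>0$, depending only on $d$, with the following property.
Let $\Gamma\subset\R^d$ be a compact convex set with more than one point, and let $m$ have the contraction property on $\Gamma$.
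Let $v\in C^2(\R^d)$ and $h\in C(\Gamma;[0,\infty))$ satisfy $D^2v\ge(1-h)I$ on $\Gamma$.
Suppose that a Borel function $s:\Gamma\to[-\Lambda,1]$ equals $1$ on $\{v>0\}$ and $-\Lambda$ on $\{v<0\}$, $m$-a.e., and that
\begin{equation}\label{bal}
\int s\psi\,dm\le0\quad\hbox{for all convex }\psi:\R^d\to\R.
\end{equation}
Then $\int h\,dm\ge\delta_0$.
\end{lemma}

We first prove Theorem \ref{lusin} and then the two lemmas.

\medskip
(Proof of Theorem \ref{lusin}).
Let $\Phi(r):=r_++\Lambda r_-$, where $r_\pm:=\max(\pm r,0)$.
Minimize $\int_\Omega\Phi(F-\psi)dx$ over the cone of integrable convex functions $\psi$ on $\Omega$.
A minimizing sequence is bounded in $L^1$, and so it has a locally uniformly convergent subsequence.
By Fatou's lemma, the limit $\varphi$ is a minimizer.

The functional is convex and continuous on $L^1(\Omega)$.
By the sum rule for subdifferentials, there is a Borel function $s:\Omega\to[-\Lambda,1]$ such that $s=1$ on $\{F>\varphi\}$, $s=-\Lambda$ on $\{F<\varphi\}$, and
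\begin{equation}\label{opt}
\int_\Omega s\varphi\,dx=0,\qquad\int_\Omega s\psi\,dx\le0\quad\hbox{for all integrable convex }\psi.
\end{equation}
Thus $s_+dx$ precedes $s_-dx$ in the convex order.
By Strassen's theorem \cite{St}, there is a measure $\kappa=s_+(x)dx\,\kappa_x(dy)$ with second marginal $s_-dy$, where $\kappa_x$ is a probability measure with mean $x$.
By (\ref{opt}),
\begin{equation*}
\int s_+(x)dx\int\{\varphi(y)-\varphi(x)-\la D\varphi(x),y-x\ra\}\kappa_x(dy)=-\int s\varphi\,dx=0.
\end{equation*}
The integrand is nonnegative, and so $D\varphi(x)\in\partial\varphi(y)$, $\kappa$-a.e.
Since the second marginal of $\kappa$ is absolutely continuous, $D\varphi(y)=D\varphi(x)$, $\kappa$-a.e.
Hence, for any bounded Borel $\zeta\ge0$ and any convex $\psi:\R^d\to\R$,
\begin{equation*}
\int_\Omega\zeta(D\varphi)s\psi\,dx=\int\zeta(D\varphi(x))\{\psi(x)-\psi(y)\}\kappa(dxdy)\le0
\end{equation*}
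by Jensen's inequality.
Let $\psi$ run through a countable family that is dense, uniformly on $K$, among the convex functions on $\R^d$.
It follows that $m_p$ satisfies (\ref{bal}) for $\rho$-a.e. $p$.

Fix such a $p$ for which Lemma \ref{lm1} also holds.
If $K_p=\{x\}$, then $s(x)=0$ by (\ref{bal}) with $\psi=\pm1$, and so $F(x)=\varphi(x)$.
Otherwise, set $v(x):=F(x)-\la p,x\ra+\varphi^*(p)$, which equals $F-\varphi$, $m_p$-a.e.
Lemma \ref{lm2} gives $\int h\,dm_p\ge\delta_0$.
In both cases,
\begin{equation*}
m_p(F\ne\varphi)\le\delta_0^{-1}\int h\,dm_p.
\end{equation*}
We integrate this against $\rho$.
$\Box$

\medskip
(Proof of Lemma \ref{lm1}).
For each $p$, the function $\la e,\cdot\ra$ has a unique maximizer $y_e(p)$ on $K_p$ for a.e. $e\in\R^d$.
By Fubini's theorem, there is a countable dense set ${\cal E}\subset\R^d$ such that $y_e(p)$ is defined for all $e\in{\cal E}$ and $\rho$-a.e. $p$.
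For these $p$, $K_p$ is the closed convex hull of $\{y_e(p)|e\in{\cal E}\}$, since the support functions agree on ${\cal E}$.

Fix $e\in{\cal E}$ and $t\in(0,1]$, and set $\Psi(x):=tx+(1-t)y_e(D\varphi(x))$.
We claim that
\begin{equation}\label{Psi}
\Psi_\#(1_\Omega dx)\le t^{-d}1_\Omega dx.
\end{equation}
Let $\{x_j\}$ be dense in $\Omega$, and let $y^n(q)$ be the first maximizer of $\la q,\cdot\ra-\varphi$ among $x_1,\dots,x_n$.
The map $y^n$ is monotone, and the limit points of $\{y^n(q)\}_n$ are in $K_q$.
For $r>0$, define on the set where $\varphi$ is differentiable
\begin{equation*}
g_r(x):=D\varphi(x)+re+r^2x,\qquad\Psi_{n,r}(x):=tx+(1-t)y^n(g_r(x)).
\end{equation*}
Then
\begin{equation*}
\la\Psi_{n,r}(x)-\Psi_{n,r}(x'),g_r(x)-g_r(x')\ra\ge tr^2|x-x'|^2,
\end{equation*}
and so $\Psi_{n,r}$ is injective.
It maps into $\Omega$, and on each of finitely many Borel sets it is a homothety of ratio $t$.
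Hence it satisfies (\ref{Psi}).

Let $p=D\varphi(x)$ and $z_r\in K_{g_r(x)}$.
By the monotonicity of $\partial\varphi^*$, $\la z_r-y,e+rx\ra\ge0$ for all $y\in K_p$.
Every limit point of $z_r$ as $r\to0$ is in $K_p$, and therefore equals $y_e(p)$.
Integrate a continuous $\xi\ge0$, and use Fatou's lemma as $n\to\infty$ and then as $r\to0$.
This proves (\ref{Psi}).

We have $\Psi(x)\in\Omega\cap K_{D\varphi(x)}$.
By (\ref{Psi}), $\varphi$ is differentiable at $\Psi(x)$ for a.e. $x$, so that $D\varphi(\Psi(x))=D\varphi(x)$ a.e.
Apply (\ref{Psi}) to the function $\zeta(D\varphi)\xi$, where $\zeta\ge0$ is Borel:
\begin{equation*}
\int\zeta(p)\rho(dp)\int\xi\circ S_{y_e(p),t}\,dm_p\le t^{-d}\int\zeta(p)\rho(dp)\int\xi\,dm_p.
\end{equation*}
Use countably many $e,t,\xi$ and then continuity in $t$ and $\xi$.
For $\rho$-a.e. $p$, we find that $m_p$ satisfies (\ref{mcp}) for $y=y_e(p)$, all $e\in{\cal E}$, and all $t$.

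The set of all $y$ for which (\ref{mcp}) holds for all $t$ is closed.
It is also convex.
Indeed, for $t<1$ and $\tau\in[t,1]$,
\begin{equation*}
S_{y',\tau}\circ S_{y'',t/\tau}=S_{y,t},\qquad y=\frac{(1-\tau)y'+(\tau-t)y''}{1-t}.
\end{equation*}
Hence this set contains $K_p$.
$\Box$

\medskip
(Proof of Lemma \ref{lm2}).
Let $k\ge1$ be the dimension of $\Gamma$.
By John's theorem, we can identify the affine hull of $\Gamma$ with $\R^k$ by an affine map so that $B_1\subset\Gamma\subset B_d$.
In this proof, all balls are in $\R^k$.
The conditions (\ref{mcp}) and (\ref{bal}) are unchanged, and now $D^2v\ge(1-h)M$ for a constant positive definite matrix $M$.
Divide $v$ by the largest eigenvalue of $M$, and let $e$ be a corresponding unit eigenvector.
Then $D^2v\ge e\otimes e-hI$ on $\Gamma$.

Set $H(x,y):=\int_0^1h(\tau x+(1-\tau)y)d\tau$.
The Green function of $[0,1]$ is at most $1/4$, and the diameter of $\Gamma$ is at most $2d$.
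Hence, for $x,y\in\Gamma$ and $t\in[0,1]$,
\begin{eqnarray}
v(tx+(1-t)y)&\le&tv(x)+(1-t)v(y)+d^2H(x,y)\label{cv}\\
&&\qquad-\frac{t(1-t)}2\la e,x-y\ra^2,\notag\\
v_+(tx+(1-t)y)&\le&tv_+(x)+(1-t)v_+(y)+d^2H(x,y).\label{cv+}
\end{eqnarray}

We first choose $\Lambda$.
Average (\ref{mcp}) over $y\in B_1$, with $t=1/(2d+2)$.
Since $tx+(1-t)B_1\supset B_{1/2}$ for all $x\in\Gamma$, we obtain
\begin{equation}\label{low}
1_{B_{1/2}}dx\le Cm.
\end{equation}
Let $Z,Z'$ be independent and uniformly distributed on $B_{1/8}$.
By (\ref{low}), the laws of $Z$ and of $(Z+Z')/2$ are at most $C_0m$, where $C_0$ depends only on $d$.
Set $\Lambda:=2C_0$.
By (\ref{bal}) with $\psi=-1$,
\begin{equation}\label{neg}
m(v<0)\le\frac1{1+\Lambda}<\frac1{2C_0}.
\end{equation}
Suppose that $\int h\,dm\le\delta$, where $0<\delta\le1$.
We show that (\ref{neg}) fails if $\delta$ is smaller than a constant that depends only on $d$.

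One of $\tau$ and $1-\tau$ is at least $1/2$, and so (\ref{mcp}) gives
\begin{equation}\label{H}
\iint H(x,y)m(dx)m(dy)\le2^d\delta.
\end{equation}
Set
\begin{equation*}
G:=\{y\in\Gamma\,|\,v(y)\le0,\ E[H(Z,y)]\le\sqrt\delta\}.
\end{equation*}
By (\ref{H}) and Chebyshev's inequality, $m(\{v\le0\}\setminus G)\le C\sqrt\delta$.
For a unit vector $n$, let $\psi(x):=(\la n,x\ra-1/4)_+$.
By (\ref{low}) and (\ref{bal}),
\begin{equation*}
C^{-1}\le\int\psi\,dm\le(1+\Lambda)\int_{\{v\le0\}}\psi\,dm\le(1+\Lambda)d\cdot m(v\le0,\ \la n,x\ra>1/4).
\end{equation*}
Hence, for small $\delta$, $G$ meets every half-space $\{\la n,x\ra>1/4\}$.
The closed convex hull of $G$ then contains $B_{1/4}$.

Next we show that $\alpha:=E[v_+(Z)]$ is small.
Let $\eta:=2^{-d-1}$ and
\begin{equation*}
w(y):=E[v_+(\eta Z+(1-\eta)y)],\quad y\in\Gamma.
\end{equation*}
By (\ref{cv+}), $w\le\eta\alpha+d^2\sqrt\delta$ on $G$.
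By (\ref{mcp}), $E[h(\eta Z+(1-\eta)y)]\le C_0\eta^{-d}\delta$ for every $y\in\Gamma$.
Using (\ref{cv+}) again,
\begin{equation*}
w(ty+(1-t)y')\le tw(y)+(1-t)w(y')+C\delta,\quad y,y'\in\Gamma,\ t\in[0,1].
\end{equation*}
By Carath\'eodory's theorem and the continuity of $w$, we get $w\le\eta\alpha+C\sqrt\delta$ on $B_{1/4}$.
On the other hand, $\eta z+(1-\eta)B_{1/4}\supset B_{1/8}$ for $z\in B_{1/8}$, so that the average of $w$ over $B_{1/4}$ is at least $2^{-d}\alpha=2\eta\alpha$.
Therefore $\alpha\le C\sqrt\delta$.

Finally, by (\ref{cv}),
\begin{equation*}
v\left(\frac{Z+Z'}2\right)\le R-\frac18\la e,Z-Z'\ra^2,\qquad R:=\frac{v_+(Z)+v_+(Z')}2+d^2H(Z,Z').
\end{equation*}
Here $R\ge0$, and $E[R]\le C\sqrt\delta$ by (\ref{H}).
The law of $\la e,Z-Z'\ra$ depends only on $k$ and has no atom.
Hence, for small $\delta$,
\begin{equation*}
\frac12\le P\left(v\left(\frac{Z+Z'}2\right)<0\right)\le C_0m(v<0),
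\end{equation*}
which contradicts (\ref{neg}).
$\Box$

\section{From couplings to maps}\label{sec:static}

In this section, we prove Proposition \ref{static}.
Let $\pi,\pi'$ be finite measures on $\R^d\times\R^d$ that integrate $|u|$, and let $A\in L^1(\R^d;\mathbb{S}_+)$.
We write $\pi\xrightarrow{A}\pi'$ if $\pi$ and $\pi'$ have the same two marginals and
\begin{equation}\label{arrow}
\int\la u,Df(x)\ra(\pi-\pi')(dxdu)=\int\la A,D^2f\ra dx,\quad f\in C_0^\infty(\R^d).
\end{equation}
These relations can be added, and $\pi\xrightarrow{A}\pi'\xrightarrow{A'}\pi''$ implies $\pi\xrightarrow{A+A'}\pi''$.

The next lemma says that a bounded $A$ brings any coupling close to a graph, at a rate that does not depend on the coupling.

\begin{lemma}\label{lm3}
Let $Q:=[0,1]^d$, and let $\pi$ be a measure on $Q\times B_1$ with $\pi_1\le dx$.
For any integer $N\ge1$, there exist $\pi'$, $A$, and a Borel map $\beta:Q\to\R^d$ such that
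\begin{equation*}
\pi\xrightarrow{A}\pi',\qquad0\le A\le N1_QI,\qquad\int|u-\beta(x)|\pi'(dxdu)\le\frac C{\sqrt N}.
\end{equation*}
\end{lemma}

The idea is as follows.
If $\int\tr A\,dx$ is small for every move from $\pi$ with $A\le 1_QI$, then by duality $\pi$ is almost optimal for a cost $\la u,Df(x)\ra$, where $f$ is almost uniformly convex.
By Theorem \ref{lusin}, $Df$ is strongly monotone on a large set.
An almost optimal coupling for such a cost is close to a graph.
This last step is a quantitative form of the proof of Brenier's theorem (see \cite{Vi}, and \cite{CDM} for related estimates with the quadratic cost).
It uses the following lemma, in which again no upper bound on $D^2f$ appears.

\begin{lemma}\label{lm4}
Let $f\in C^2(\R^d)$, and let $G\subset Q$ be a Borel set such that
\begin{equation}\label{mon}
\la Df(x)-Df(y),x-y\ra\ge\frac12|x-y|^2,\quad x,y\in G.
\end{equation}
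Then for any convex $1$-Lipschitz function $\chi:\R^d\to\R$ and any $z\in\R^d$,
\begin{equation*}
\int_G\{\chi(Df+z)+\chi(Df-z)-2\chi(Df)\}dx\le2\cdot3^d|z|^2.
\end{equation*}
\end{lemma}

We prove Lemma \ref{lm4}, Lemma \ref{lm3}, and Proposition \ref{static} in this order.

\medskip
(Proof of Lemma \ref{lm4}).
By mollification, we may assume that $\chi$ is smooth.
By (\ref{mon}), $D^2f\ge I/2$ at the density points of $G$.
Fix $z'\in\R^d$ and set $\Theta(x):=x+D\chi(Df(x)+z')$.
For $x,y\in G$,
\begin{equation*}
\la\Theta(x)-\Theta(y),Df(x)-Df(y)\ra\ge\frac12|x-y|^2.
\end{equation*}
Hence $\Theta$ is injective on $G$, and it maps $G$ into $[-1,2]^d$.
For symmetric matrices $S\ge0$ and $M\ge I/2$,
\begin{equation*}
\det(I+SM)=\det(I+S^{1/2}MS^{1/2})\ge\tr(SM)\ge\frac12\tr S.
\end{equation*}
The area formula now gives
\begin{equation*}
\int_G(\Delta\chi)(Df(x)+z')dx\le2\int_G\det D\Theta\,dx\le2\cdot3^d.
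\end{equation*}
The integrand in the lemma is at most $|z|^2\int_{-1}^1(1-|\tau|)(\Delta\chi)(Df+\tau z)d\tau$, and Fubini's theorem gives the assertion.
$\Box$

\medskip
(Proof of Lemma \ref{lm3}).
We may assume that $\pi\ne0$.
Let $\Pi$ be the set of all couplings of $\pi_1$ and $\pi_2$, and let ${\cal B}:=\{A\,|\,0\le A\le1_QI\}$.
These sets are convex, and they are compact in the weak and the weak$^*$ topology, respectively.
Set $\pi^0:=\pi$.
Inductively, choose $(\pi^{j+1},A_j)\in\Pi\times{\cal B}$ that maximizes $\int\tr A_j\,dx$ subject to $\pi^j\xrightarrow{A_j}\pi^{j+1}$.
Take $f=|x|^2/2$ near $Q$ in (\ref{arrow}):
\begin{equation*}
\sum_{j=0}^{N-1}\int\tr A_j\,dx=\int\la u,x\ra d(\pi^0-\pi^N)\le2\sqrt d.
\end{equation*}
Hence $\int\tr A_j\,dx<\eta:=3\sqrt d/N$ for some $j<N$.
Set $\pi':=\pi^j$ and $A:=\sum_{i<j}A_i$.
It remains to find $\beta$.

For $(\mu,B)\in\Pi\times{\cal B}$ and $f\in C_0^\infty(\R^d)$, set
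\begin{equation*}
{\cal L}(\mu,B;f):=\int\la B,I-D^2f\ra dx+\int\la u,Df(x)\ra d(\pi'-\mu).
\end{equation*}
The infimum over $f$ is $\int\tr B\,dx$ if $\pi'\xrightarrow{B}\mu$, and it is $-\infty$ otherwise.
The function ${\cal L}$ is affine and continuous in $(\mu,B)$, and it is affine in $f$.
By the minimax theorem \cite{Fan},
\begin{equation*}
\inf_f\max_{\mu,B}{\cal L}=\max_{\mu,B}\inf_f{\cal L}<\eta.
\end{equation*}
Thus there is $f$ such that
\begin{equation}\label{dual}
\int_Qh\,dx+\int\la u,Df(x)\ra d(\pi'-\mu^*)<\eta.
\end{equation}
Here $h$ is the sum of the positive eigenvalues of $I-D^2f$, and $\mu^*$ minimizes $\int\la u,Df(x)\ra d\mu$ on $\Pi$.
Both terms in (\ref{dual}) are nonnegative.

The function $F:=2f-|x|^2/2$ satisfies $D^2F\ge(1-2h)I$.
Take $\varphi$ from Theorem \ref{lusin}, with $K=Q$.
Let $G$ be the set of those points of $\{F=\varphi\}$ that are density points of this set and at which $\varphi$ is differentiable.
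Then $DF=D\varphi$ on $G$.
Hence (\ref{mon}) holds, and $|Q\setminus G|\le C\eta$.

Since $\mu^*$ is optimal for a continuous cost, the set of all $(Df(x),-u)$ with $(x,u)\in\operatorname{supp}\mu^*$ is cyclically monotone.
Rockafellar's theorem (see \cite{Vi}, Chapter 2) gives a convex function $\chi$ whose subdifferential contains this set.
It is a supremum of affine functions with slopes in $B_1$, and so it is finite and $1$-Lipschitz.
With $\chi^*$ the Legendre transform of $\chi$, set
\begin{equation*}
R(x,u):=\chi(Df(x))+\chi^*(-u)+\la u,Df(x)\ra\ge0.
\end{equation*}
This vanishes on $\operatorname{supp}\mu^*$, so that $\chi^*(-u)$ is bounded on $\operatorname{supp}\pi_2$.
Since $\pi'$ and $\mu^*$ have the same marginals, (\ref{dual}) gives $\int R\,d\pi'<\eta$.

Let $r>0$, and let $e_1,\dots,e_d$ be the standard basis.
By the definition of $\chi^*$,
\begin{equation}\label{young}
\chi(Df(x)\pm re_i)\ge\chi(Df(x))-R(x,u)\mp ru_i.
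\end{equation}
Define
\begin{equation*}
\beta_i:=\frac{\chi(Df-re_i)-\chi(Df+re_i)}{2r}\in[-1,1].
\end{equation*}
The two inequalities (\ref{young}) say that
\begin{equation*}
|u_i-\beta_i|\le\frac{\chi(Df+re_i)+\chi(Df-re_i)-2\chi(Df)}{2r}+\frac Rr.
\end{equation*}
We use this and Lemma \ref{lm4} on $G$, and we use $|u_i-\beta_i|\le2$ on $Q\setminus G$.
Since $\pi_1\le dx$,
\begin{equation*}
\int|u_i-\beta_i(x)|d\pi'\le3^dr+\frac\eta r+C\eta.
\end{equation*}
Take $r=N^{-1/2}$ and sum over $i$.
$\Box$

\medskip
(Proof of Proposition \ref{static}).
We first rescale Lemma \ref{lm3}.
Let $Q'$ be a cube of side $\ell$, and let $\mu$ be a measure on $Q'\times B_n$ with $\mu_1\le n\,dx$.
Substitute $x=x_0+\ell\hat x$ and $u=n\hat u$, and divide the mass by $n\ell^d$.
We obtain $\mu'$, $A$, and $\beta$ such that
\begin{equation}\label{scale}
\mu\xrightarrow{A}\mu',\qquad0\le A\le n^2\ell N1_{Q'}I,\qquad\int|u-\beta(x)|d\mu'\le\frac{Cn^2|Q'|}{\sqrt N}.
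\end{equation}
The factor $\ell$ lets us iterate on finer and finer grids, as is done in convex integration.

Let $p$ be the density of $\pi_1$.
The open set $\{\omega>0\}$ is the increasing union of nonempty sets $K^n$, each a finite union of closed dyadic cubes.
By lower semicontinuity, $\min_{K^n}\omega>0$.
Set $E_n:=(K^n\cap\{p\le n\})\times B_n$.
Every coupling of $\pi_1$ and $\pi_2$ gives $E_n^c$ a mass of at most
\begin{equation*}
\theta_n:=\pi_1((K^n\cap\{p\le n\})^c)+\pi_2(B_n^c),
\end{equation*}
and $\theta_n\to0$.
By a step map we mean a finite sum of vectors times indicator functions of dyadic cubes.

Starting from $\pi^0:=\pi$, we construct $\pi^n$, $A_n$, and step maps $\beta^n$, $n\ge1$, such that
\begin{equation}\label{ind1}
\pi^{n-1}\xrightarrow{A_n}\pi^n,\qquad0\le A_n\le2^{-n}\omega I,
\end{equation}
\begin{equation}\label{ind2}
\int\min(1,|u-\beta^j(x)|)d\pi^n\le\ep_j:=\theta_j+\frac2j,\quad1\le j\le n.
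\end{equation}
At step $n$, first choose $N$ such that $Cn^2|K^n|/\sqrt N\le1/n$.
Then choose a dyadic $\ell$ with $n^2\ell N\le2^{-n}\min_{K^n}\omega$.
Take $\ell$ so small that $K^n$ is a union of dyadic cubes $Q'$ of side $\ell$, and that $\beta^1,\dots,\beta^{n-1}$ are constant in the interior of each $Q'$.
The boundaries of the cubes are $\pi_1$-null.

For each $Q'$, let $\mu$ be the restriction of $\pi^{n-1}$ to $E_n\cap(Q'\times\R^d)$, and replace it by $\mu'$ from (\ref{scale}).
Leave the rest of $\pi^{n-1}$ as it is.
This defines $\pi^n$ and $A_n$ that satisfy (\ref{ind1}).
For $j<n$, the integral in (\ref{ind2}) is unchanged, because $\mu'_2=\mu_2$ for each $Q'$.
The maps from (\ref{scale}) fit together into a Borel map $\beta$, equal to $0$ outside $K^n$, with
\begin{equation*}
\int\min(1,|u-\beta(x)|)d\pi^n\le\theta_n+\frac1n.
\end{equation*}
A step map $\beta^n$ that is close enough to $\beta$ in $\pi_1$-measure satisfies (\ref{ind2}) for $j=n$.

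The measures $\pi^n$ have the same marginals, and so a subsequence converges weakly to a coupling $\pi^\infty$ of $\pi_1$ and $\pi_2$.
Since $|u|$ is uniformly integrable, (\ref{ind1}) gives $\pi\xrightarrow{A}\pi^\infty$, where $A:=\sum_nA_n\le\omega I$.
Since $\beta^j$ is continuous $\pi_1$-a.e., (\ref{ind2}) holds for $\pi^\infty$ and all $j$.
In particular,
\begin{equation*}
\int\min(1,|\beta^i-\beta^j|)d\pi_1\le\ep_i+\ep_j.
\end{equation*}
Hence $\beta^j$ converges in $\pi_1$-measure to a Borel map $T$, and $u=T(x)$, $\pi^\infty$-a.e.
This gives $T_\#\pi_1=\pi_2$ and (\ref{st}).
$\Box$

\section{Examples}\label{sec:ex}

In this section, we show that four natural strengthenings of the results in section \ref{sec:main} are false.
Let $(a,\nu)\in{\cal R}({\bf P})$, and suppose that (\ref{p1})-(\ref{p2}) hold with $b,c\in L^1(dtP_t(dx))$ and $c\ge0$.
We consider only such solutions.
By It\^o's formula, for a.e. $t$ and all $f\in C_0^\infty(\R^d)$,
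\begin{equation}\label{nec}
\int\la u,Df\ra d\nu_t=\int\left(\la b,Df\ra+\frac12\la c,D^2f\ra\right)dP_t.
\end{equation}
We fix such a $t$.
In all the examples $x$, $u$, and $b$ are square integrable, so that a cutoff extends (\ref{nec}) to quadratic polynomials $f$.

\medskip
\noindent
{\bf Example 1} (One cannot take $c=0$).
Let $X(t)=X(0)+t\xi e_1+W(t)$, where $X(0)$ is standard Gaussian, $\xi=\pm1$ with probability $1/2$ each, and $X(0),\xi,W$ are independent.
The density $p_t$ of $X(t)$ is smooth and positive, and $E[\xi|X(t)=x]=\tanh(tx_1/(1+t))$.
If (\ref{p3}) holds, then $b$ takes only the values $\pm e_1$.
If also $c=0$, then by (\ref{nec}) the integrable function $p_t\{b_1-\tanh(tx_1/(1+t))\}$ does not depend on $x_1$.
It therefore vanishes, which contradicts $|b_1|=1$.

\medskip
\noindent
{\bf Example 2} (The two marginals do not determine a suitable feedback).
Let $d=2$ and $M_\theta:=\operatorname{diag}(1,2)R_\theta$, where $R_\theta$ is the rotation by a small angle $\theta$.
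Take $a=M_\theta+M_\theta^*>0$ and $u=-M_\theta x$.
The standard Gaussian measure is stationary, and we take it as $P_t$.
The law of $u$ does not depend on $\theta$.

Since $M_\theta$ has distinct positive eigenvalues, $M_\theta=S_1S_2$ with symmetric positive definite $S_1,S_2$.
By (\ref{nec}) with $f=\la S_2x,x\ra/2$, we have $\int\la b,S_2x\ra dP_t\le\int\la u,S_2x\ra d\nu_t$.
If (\ref{p3}) holds, then expanding the squares gives
\begin{equation*}
\int|S_1^{-1/2}(b+M_\theta x)|^2dP_t\le\int|S_1^{-1/2}(u+M_\theta x)|^2d\nu_t=0.
\end{equation*}
Thus $b=-M_\theta x$ is forced.
It depends on $\theta$, and it is not a gradient for $\theta\ne0$.

\medskip
\noindent
{\bf Example 3} (Corollary \ref{co2} fails for costs that are not of the form (\ref{J})).
Let $d=2$ and $a=2I$, and let $P_t$ be standard Gaussian.
Set $x^\perp:=(-x_2,x_1)$ and $g(x):=\min(1,|x_1|)$.
Given $x$, let $u=-x\pm g(x)x^\perp$ with probability $1/2$ each.
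This relaxed control has zero cost for
\begin{equation*}
L(x;u):=\min_\pm|u+x\pm g(x)x^\perp|^2.
\end{equation*}
A feedback with zero cost has the form $b=-x+\kappa x^\perp$ with $|\kappa|=g$.
By (\ref{nec}) with $f=|x|^2$, we get $c=0$.
Then (\ref{nec}) reads $\int\kappa\la x^\perp,Df\ra dP_t=0$ for all $f$, so that $\kappa$ is a.e. radial.
But $g$ is not radial.

\medskip
\noindent
{\bf Example 4} (Nondegeneracy cannot replace (A.1)').
Let $d=2$, $V(r):=(|r|-1)_+^2$, $p^0(x):=e^{-V(x_1)-V(x_2)}$, and $b^0:=D\log p^0$.
Let $\Gamma\subset[-1,1]$ be a Cantor set of positive measure that contains $\pm1$.
For each component $U$ of $[-1,1]\setminus\Gamma$, choose finitely many disjoint closed discs $\{|x-z|\le2\varrho\}$ in $U\times(-1,1)$.
Place them in staggered columns, so that every horizontal line with $|x_2|\le1/2$ meets one of the holes $\{|x-z|<\varrho\}$.

Outside the discs, set $p:=p^0$ and $\Sigma:=p^0I$.
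In the holes, set $p:=0$ and $\Sigma:=0$.
For $\varrho\le r:=|x-z|\le2\varrho$, set $p:=2(r-\varrho)/r$, and let $\Sigma$ be the symmetric matrix with radial eigenvalue $p$ and tangential eigenvalue $2$.
Then $\Sigma$ is divergence free in each annulus, and its normal component is continuous across both circles.
Hence $\operatorname{div}\Sigma=Dp^0=pb^0$.
Let $P_t$ be the normalization of $p\,dx$, and let $a:=2\Sigma/p$ on $\{p>0\}$ and $a:=2I$ elsewhere.
Given $x$, let $u=b^0(x)\pm e_1$ with probability $1/2$ each.
This is a relaxed control with $a\ge2I$.

Suppose that (\ref{p3}) and (\ref{nec}) hold.
The nonincreasing coupling $u_2=-V'(x_2)$ is the unique minimizer of the mean of $u_2x_2$ among the couplings of the laws of $x_2$ and $u_2$.
Hence (\ref{nec}) with $f=x_2^2$ gives $b_2=b^0_2$ and $c_{22}=0$, and so also $c_{12}=0$, $P_t$-a.e.
Since $pc_{11}$ and $p(b_1-b_1^0)$ are integrable, (\ref{nec}) reduces to
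\begin{equation*}
\partial_{x_1}(pc_{11})=2p(b_1-b_1^0).
\end{equation*}
Thus $pc_{11}$ has a version that is absolutely continuous on a.e. horizontal line and vanishes in the holes.
On each line with $|x_2|\le1/2$, the holes accumulate at every point of $\Gamma$.
Therefore $pc_{11}$ and its derivative in $x_1$ vanish a.e. on $\Gamma\times[-1/2,1/2]$.
It follows that $b_1=b_1^0=0$ on a set of positive $P_t$-measure.
This contradicts (\ref{p3}), because the law of $u_1=-V'(x_1)\pm1$ has no atom at $0$.

\end{document}
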